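# P-MATRIX FEEDBACK FOR LINEAR COMPLEMENTARITY CONSTRAINTS: HARDNESS WITH TWO UPPER LEVEL VARIABLES AND UNIVERSALITY WITH THREE

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sequential system of linear equations (SSLE) algorithm of Zhang, Zhu and Fang treats the constraints $0\le y\perp Nx+My+q\ge0$. It keeps its linear systems nonsingular by assuming that $M$ is a P-matrix. When $x$ is unconstrained, nonsingularity is unaffected by the substitution $x\to x+Ky$, which replaces $M$ by $M+NK$. We ask which matrices $K$ make $M+NK$ a P-matrix, given that the systems are nonsingular. With one upper level variable, these matrices form a convex set and deciding their existence is in coNP. With two, deciding their existence is $\Sigma_2^p$-hard. With three, it is also hard for the existential theory of the reals, and every open semialgebraic subset of an open unit cube is a coordinate projection of such a set of matrices, with a continuous section.

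*Mathematics Subject Classification:* 90C33, 68Q17, 14P10.

*Keywords and phrases:* linear complementarity constraints, sequential system of linear equations, P-matrix, feedback, universality.

## 1. Introduction

Consider the program

$$\min f(x,y)\quad\text{s.t.}\quad w=Nx+My+q,\quad 0\le y\perp w\ge0, \tag{1.1}$$

where $N\in\mathbb R^{m\times n}$ and $M\in\mathbb R^{m\times m}$. This is the problem of Zhang, Zhu and Fang [15] without side constraints on $x$. Their algorithm smooths the Fischer–Burmeister function in a disc of radius $e>0$. Each iteration solves three linear systems with the matrix

$$\begin{pmatrix}H&G^T\\G&0\end{pmatrix},\qquad G=(D_bN,\ \ D_a+D_bM). \tag{1.2}$$

Here $H$ is positive definite, and

$$D_a=\operatorname{diag}(1-y_i/r_i),\quad D_b=\operatorname{diag}(1-w_i/r_i),\quad r_i=\max\Big\{e,\sqrt{y_i^2+w_i^2}\Big\}.$$

We call the pair $(M,N)$ *regular* if (1.2) is nonsingular for all such $H$, all $e>0$ and all $(y,w)$. In [15], regularity is secured by assuming that $M$ is a P-matrix, that is, that all its principal minors are positive.

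This assumption depends on the coordinates. The substitution $x=x'+Ky$ gives an equivalent problem of the form (1.1), with $M+NK$ in place of $M$. It multiplies $G$ on the right by an invertible matrix, so it preserves regularity. It need not preserve the P-property. The invariant form of the assumption is therefore that the set of *P-feedbacks*

$$\mathcal K(M,N)=\{K\in\mathbb R^{n\times m}: M+NK\text{ is a P-matrix}\}$$

is nonempty. For a regular pair, can one tell whether this is so, and what can the set look like? We prove the following.

- For $n=1$, the set is convex and deciding nonemptiness is in coNP (Proposition 2.2).
- For $n=2$, deciding nonemptiness is $\Sigma_2^p$-hard, even for regular pairs (Theorem 4.1).
- For $n=3$, every open semialgebraic $S\subseteq(0,1)^d$ is a coordinate projection of $\mathcal K(M,N)$ for some regular pair, and the projection has a continuous section (Theorem 3.1). Deciding nonemptiness for regular pairs is $\exists\mathbb R$-hard, and rational P-feedbacks may need exponentially many digits (Corollary 3.1).

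Whether the last group of statements holds for $n=2$ is left open.

The closest earlier work is that of Jongen, Rückmann and Shikhman [8]. At the origin, with $q=0$, regularity is their Mangasarian–Fromovitz condition (MFC), and the existence of a P-feedback is their strong version (SMFC); see Proposition 2.2. They proved that the two conditions agree for square systems, for two complementarity constraints, and under linear independence. For general convex compact families of surjective linear maps, Izmailov [7] showed that the corresponding conditions can differ. Our results concern the structure and complexity of the gap. In particular, SMFC is $\Sigma_2^p$-hard and $\exists\mathbb R$-hard to verify for linear data even when MFC is known to hold.

Coxson's coNP-completeness theorem for P-matrices [5] is the case $N=0$ of our problem. In that case regularity already implies the P-property.

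There is also a contrast with control theory. Hurwitz stabilization by state feedback is decided by a rank test [6]. The recent hardness theorems [1, 9, 10] concern output feedback $M+NKC$. Here $K$ is an unrestricted state feedback, and the analogous rank test is assumed to hold.

As in the universality theorems of Mnëv [12] and Shor [13], we break polynomials into elementary operations. We also use the distinction between affine and arbitrary decision rules, familiar from adjustable robust optimization [2]. The main difficulty is that each added complementarity pair gives $K$ a new free column, which can cancel the restriction that the pair was meant to impose. We overcome this with two families of penalty variables, each of which bounds the columns belonging to the other.

## 2. Preliminaries and Construction

We write $\|\cdot\|$ for the maximum norm and $a_+=\max\{a,0\}$. Let $\mathcal D$ be the set of diagonal $m\times m$ matrices with diagonal entries in $[0,1]$, and put

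$$G(\Gamma)=(\Gamma N,\ \ I-\Gamma+\Gamma M),\qquad \Gamma\in\mathcal D.$$

The following facts are standard; see [4].

**Proposition 2.1.** *Let $P$ be a P-matrix. Every linear complementarity problem with matrix $P$ has a solution. Every $y\ne0$ satisfies $y_i(Py)_i>0$ for some $i$. Principal submatrices of $P$, and their Schur complements in $P$, are P-matrices.*

**Proposition 2.2.**

(i) *$(M,N)$ is regular if and only if $G(\Gamma)$ has rank $m$ for all $\Gamma\in\mathcal D$.*

(ii) *The $m$-dimensional subspaces of $\mathbb R^{n+m}$ on which all $G(\Gamma)$ are injective are exactly the graphs $x=Ky$ with $K\in\mathcal K(M,N)$.*

(iii) *If $n=1$, then $\mathcal K(M,N)$ is convex, and for rational data its nonemptiness is a problem in coNP.*

**Proof.** (i) The matrix (1.2) is nonsingular exactly when $G$ has rank $m$. The matrices $D_a,D_b$ are nonnegative, and $D_a+D_b$ has positive diagonal. So $G$ is a row scaling of $G(\Gamma)$ with $\Gamma=(D_a+D_b)^{-1}D_b$. Every $\Gamma\in\mathcal D$ occurs, since $(y_i,w_i)=e(1-\cos\vartheta,1-\sin\vartheta)$ gives the diagonal entries $(\cos\vartheta,\sin\vartheta)$ for $0\le\vartheta\le\pi/2$.

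(ii) Taking $\Gamma=0$ shows that such a subspace is a graph $x=Ky$. On this graph, $G(\Gamma)$ acts as

$$E_K(\Gamma)=I-\Gamma+\Gamma(M+NK). \tag{2.1}$$

The determinant of (2.1) is affine in each entry of $\Gamma$ and equals $1$ at $\Gamma=0$. Its values at the other vertices of $\mathcal D$ are the principal minors of $M+NK$. Hence it has no zero on $\mathcal D$ exactly when these minors are positive.

(iii) For $n=1$, each principal minor is an affine function of the row $K$, which gives convexity. By Helly's theorem, if $\mathcal K(M,N)$ is empty, then some collection of at most $m+1$ minors cannot be made positive together. This certificate can be checked by linear programming. ∎

Our pairs will be built from *switching systems*. Such a system is a list of linear forms $s_1,\dots,s_k$ (inputs), $g_1,\dots,g_p$ (constraints) and $\omega$ (margin) in the variables $(\tau,t,x)\in\mathbb R\times\mathbb R^k\times\mathbb R^n$. The indices $1,\dots,k$ are called *switches*. We make two assumptions.

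**H 2.1.** The input $s_i$ does not involve $t_i,\dots,t_k$.

**H 2.2.** Either $\omega=\tau$ or $\omega=x_n$. For some $B\ge1$, all the forms $\pm x_i-B\tau$ are among the constraints.

For $\gamma\in[0,1]^k$, a *$\gamma$-state* is a point $(t,x)$ with

$$t_i=\gamma_i\,s_i(1,t,x),\qquad i=1,\dots,k.$$

By H 2.1, each $x$ belongs to exactly one $\gamma$-state. If $\gamma$ is the indicator of a set $J$, we speak of a *$J$-state*. Forms are evaluated at states with $\tau=1$. A state is *admissible* if $\omega>0$ and $g_l\le0$ for all $l$.

A *rule* is an affine map $\rho(t)=\rho_0+\sum_it_i\rho_i$ with values in $\mathbb R^n$. It is *causal* if, for each $i$, $s_i(1,t,\rho(t))$ does not depend on $t_i,\dots,t_k$. A causal rule determines, for every $\gamma$, exactly one $\gamma$-state with $x=\rho(t)$. A rule is *admissible* if it is causal and all its $J$-states are admissible.

**Construction A.**

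**Step 0** (Data): Take a switching system satisfying H 2.1–H 2.2 and a number $L\ge20B^2$.

**Step 1** (Variables): Let $y=(\tau_1,\tau_2,t,\theta_1,\theta_2,v^1,v^2)$, where $\tau_j,\theta_j\in\mathbb R$ and $v^j\in\mathbb R^p$. Thus $m=k+2p+4$. Substitute $\tau=\tau_1+\tau_2$ in all forms.

**Step 2** (Matrices): Define $(M,N)$ by the following components of $w=Nx+My$, each labelled by its complementary variable:

$$\begin{aligned}
w[\tau_1]&=\omega-L\textstyle\sum_lv^1_l, &\qquad w[\tau_2]&=\tau_2-L\textstyle\sum_lv^2_l,\\
w[t_i]&=t_i-s_i, & w[\theta_j]&=\theta_j-\tau,\\
w[v^j_l]&=v^j_l-g_l+\theta_j.
\end{aligned} \tag{2.2}$$

The next two lemmas relate this pair to the switching system.

**Lemma 2.1.** *For a rule $\rho$, define $K_\rho$ by $K_\rho y=(\tau_1+\tau_2)\rho_0+\sum_it_i\rho_i$.*

(i) *If an admissible $\gamma$-state exists for every $\gamma\in[0,1]^k$, then $(M,N)$ is regular.*

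(ii) *If $\rho$ is admissible, then $K_\rho\in\mathcal K(M,N)$.*

**Proof.** Fix $\Gamma\in\mathcal D$. Let $\gamma$ consist of its entries at $t$, and let $\alpha_1,\alpha_2$ be its entries at $\tau_1,\tau_2$. Suppose that $\rho$ is causal and that its $\gamma$-state is admissible, with margin $\bar\omega>0$. We claim that $\det E_{K_\rho}(\Gamma)>0$.

By causality, the principal block of $E_{K_\rho}(\Gamma)$ belonging to $(t,\theta_1,\theta_2,v^1,v^2)$ is unit lower triangular. Set the corresponding components of $E_{K_\rho}(\Gamma)y$ to zero. Then $(t,K_\rho y)$ is $\tau$ times the $\gamma$-state, each $\theta_j$ is a nonnegative multiple of $\tau$, and each $v^j_l$ is a nonpositive multiple of $\tau$. So $-L\sum_lv_l^j=\beta_j\tau$ with $\beta_j\ge0$.

The two remaining components become

$$(1-\alpha_1)\tau_1+\alpha_1(\bar\omega+\beta_1)(\tau_1+\tau_2),\qquad \tau_2+\alpha_2\beta_2(\tau_1+\tau_2).$$

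The determinant of this Schur complement is

$$(1-\alpha_1)(1+\alpha_2\beta_2)+\alpha_1(\bar\omega+\beta_1)>0,$$

which proves the claim.

For (i), apply the claim to the constant rule whose value is the $x$-part of an admissible $\gamma$-state. This rule is causal by H 2.1, and we conclude that $G(\Gamma)$ has rank $m$. For (ii), apply the claim at the vertices of $\mathcal D$. ∎

**Lemma 2.2.** *Let $K\in\mathcal K(M,N)$. Let $\rho_0$ and $\rho_i$ be the columns of $K$ belonging to $\tau_1$ and $t_i$. One can choose a $J$-state $(t^J,x^J)$ for every $J$ so that the following holds. If $\mu$ is the largest margin of these states and $\delta=5B\mu/L$, then $0<\delta\le\frac12$, and for all $J$ and $l$,*

$$\|x^J\|\le2B,\qquad g_l(1,t^J,x^J)\le\delta,\qquad \|x^J-\rho(t^J)\|\le\delta. \tag{2.3}$$

**Proof.** Put $x=Ky$ and $w=(M+NK)y$. Choose an index $i_0$, and split the other indices into three sets $Z,F,C$. There is a vector $y$ with

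$$y_{i_0}=1,\quad y_Z=0,\quad w_F=0,\quad 0\le y_C\perp w_C\ge0,\quad w_{i_0}>0. \tag{2.4}$$

Indeed, eliminating $y_F$ leaves a linear complementarity problem with a P-matrix, which gives the first four conditions. Then $y_iw_i=0$ for $i\ne i_0$, so $w_{i_0}>0$ by Proposition 2.1.

Let $\{j,j'\}=\{1,2\}$. Call a vector (2.4) a *$j$-vector* if $i_0$ is the index of $\tau_j$, the indices of $\tau_{j'}$ and $\theta_j$ lie in $Z$, and $C$ consists of the indices of $v^j$. The remaining indices may be assigned to $Z$ or $F$ freely.

A $j$-vector has $\tau=1$ and $v^j_l=(g_l)_+$. Put $\sigma=\sum_lv^j_l$. By H 2.2, $\|x\|\le B+\sigma$. The inequality $w[\tau_j]>0$ then gives $L\sigma<B+\sigma$. Therefore

$$\sigma\le\tfrac1{16},\qquad \|x\|\le2B. \tag{2.5}$$

Let $\kappa$ be the largest norm of a column of $K$ belonging to $v^1$ or $v^2$. Say that it is attained at $v^{j'}_l$. We compare two $j$-vectors, both with $t=0$ and $w[\theta_{j'}]=0$, so that $\theta_{j'}=1$. In the first, take $v^{j'}=0$. In the second, take $w[v^{j'}_l]=0$ and set the other entries of $v^{j'}$ to zero. In the second vector,

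$$v^{j'}_l=g_l-1\le-\tfrac{15}{16}.$$

The two vectors differ only in this entry and in $v^j$. Subtracting their equations $x=Ky$ and using (2.5), we obtain

$$\tfrac{15}{16}\kappa\le4B+\tfrac2{16}\kappa.$$

Hence $\kappa\le5B$.

Now, given $J$, take the $1$-vector with $\theta_2=0$, $v^2=0$, $w[t_i]=0$ for $i\in J$, and $t_i=0$ for $i\notin J$. Its part $(t,x)$ is a $J$-state, and

$$0\le\sigma<\omega/L,\qquad g_l\le\sigma,\qquad \|x-\rho(t)\|\le\kappa\sigma.$$

This proves (2.3). Finally, $0<\mu\le2B$ gives $0<\delta\le10B^2/L\le\frac12$. ∎

We now describe how to impose a condition at a single setting of the switches. Fix a set $\mathcal I$ of *core* switches, each with input $\tau$ or $\tau+x_1$. Include $-x_1$ among the constraints, and put

$$\Omega=\{x:\|x\|\le B,\ x_1\ge0\}.$$

A *test* is a set $J\subseteq\mathcal I$ together with an inequality $\varphi(\tau,x)\le0$, where $\varphi$ is a linear form whose coefficients have absolute sum at most $4$. It contributes the constraint

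$$\varphi-8B\Delta_J,\qquad \Delta_J=\sum_{i\in J}(s_i-t_i)+\sum_{i\in\mathcal I\setminus J}t_i. \tag{2.6}$$

An equation counts as two tests. We say that $\gamma$ is *near* $J$ if

$$\sum_{i\in J}(1-\gamma_i)+\sum_{i\in\mathcal I\setminus J}\gamma_i<\tfrac12. \tag{2.7}$$

**Lemma 2.3.**

(i) *Each $\gamma$ is near at most one set $J$. At a $\gamma$-state with $x\in\Omega$, the form (2.6) is nonpositive if $\varphi\le0$ or if $\gamma$ is not near $J$.*

(ii) *In Lemma 2.2, each test at $J\cap\mathcal I$ holds at $x^J$ with error at most $\delta$. Moreover, $\frac12\le t_i^J\le3B$ for $i\in J\cap\mathcal I$, and $\|\rho_i\|\le10B$ for $i\in\mathcal I$.*

**Proof.** (i) The first assertion follows from the triangle inequality. For $x\in\Omega$, we have $\varphi\le4B$, and all core inputs are at least $1$. So $\Delta_J$ is at least the left side of (2.7), which gives the second assertion.

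(ii) The form $\Delta_{J\cap\mathcal I}$ vanishes at a $J$-state, so the first assertion follows from (2.3). The bounds on $t_i^J$ follow from $-\delta\le x_1^J\le2B$. Comparing the states for $\emptyset$ and $\{i\}$ gives $\frac12\|\rho_i\|\le4B+2\delta\le5B$. ∎

**Remark.** In both applications below, $k\ge2$ and $B=k^2$. When using Lemma 2.2, we write $A\approx A'$ if $|A-A'|\le B^c\delta$ for an absolute constant $c$. This relation survives sums of $k$ terms and multiplication by numbers of size $O(B)$, with a larger $c$. Each estimate uses a bounded number of such operations. The final constant $c$, which we take to be a positive integer, therefore depends neither on the instance nor on $L$.

## 3. Universality with Three Upper Level Variables

We first treat a set

$$S=\{\xi\in(0,1)^d: f_j(\xi)>0,\ j=1,\dots,r\} \tag{3.1}$$

defined by polynomials. By adding inequalities, listing monomials and rescaling, we may assume the following.

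**H 3.1.** Positive multiples of all $\xi_i$ and $1-\xi_i$ are among the $f_j$.

**H 3.2.** There are monomials $u_1,\dots,u_\nu$, with $\nu\ge2$, such that $u_h=\xi_h$ for $h\le d$. For each $h>d$, there are indices $h'<h$ and $h''\le d$ with $u_h=u_{h'}u_{h''}$. Moreover,

$$f_j=\lambda_{j0}+\sum_{h=1}^\nu\lambda_{jh}u_h,\qquad \sum_{h=0}^\nu|\lambda_{jh}|\le1.$$

Take $n=3$ and $\omega=x_3$. The switches, all of them core switches, are listed in order below. The last column, together with $\rho_0=(0,0,u_0)$, defines the *model rule* for $\xi\in[0,1]^d$ and a number $u_0\in(0,1]$.

| Switch | Range | Input | Column of the model rule |
|---|---|---|---|
| $a_h$ | $0\le h\le\nu$ | $\tau$ | $(u_h,0,0)$ |
| $b_h$ | $0\le h\le\nu$ | $\tau$ | $(0,-u_h,0)$ |
| $o_{jh}$ | $1\le j\le r,\ 1\le h\le\nu$ | $\tau$ | $(0,\lambda_{jh}u_h,0)$ |
| $c_h$ | $d<h\le\nu$ | $\tau+x_1$ | $(0,u_{h''},0)$ |

The constraints are $\pm x_i-B\tau$, $-x_1$, and those contributed by the following tests. In this list, $i$ runs over all switches other than the $a_h$.

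- **(T1)** At $\emptyset$: $x_1=x_2=0$. At $\{a_h\}$: $x_2=0$. At $\{i\}$: $x_1=0$.
- **(T2)** At $\{a_h,b_h\}$: $x_2=-x_1$. At $\{a_h,o_{jh}\}$: $x_2=\lambda_{jh}x_1$.
- **(T3)** At $\{b_{h''},c_h\}$ and at $\{a_{h'},b_{h''},b_h,c_h\}$: $x_2=0$.
- **(T4)** At $\{a_0\}$ and $\{a_0,i\}$: $x_3=x_1$. At $\{b_0\}$ and $\{a_h,b_0\}$: $x_3=-x_2$.
- **(T5)** At $\{o_{j1},\dots,o_{j\nu}\}$: $x_3\le\lambda_{j0}\tau+x_2$.

Let $(M,N)$ be given by Construction A. Let $\pi(K)\in\mathbb R^d$ consist of the entries in the first row of $K$ that belong to $a_1,\dots,a_d$.

**Lemma 3.1.** *The pair $(M,N)$ is regular, and there is a polynomial map $\iota:S\to\mathcal K(M,N)$ with $\pi(\iota(\xi))=\xi$.*

**Proof.** A model rule is causal, because its first component involves only the switches $a_h$. Its $J$-states satisfy

$$0\le x_1\le\nu+1,\qquad |x_2|\le k(\nu+2)\le B,\qquad x_3=u_0.$$

So they have $x\in\Omega$ and positive margin. They satisfy (T1)–(T4) at the indicated sets. For the second test in (T3), this is the identity

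$$u_{h''}(1+u_{h'})-u_{h''}-u_h=0,$$

and the other tests are immediate. The test (T5) reads $u_0\le f_j(\xi)$.

For $\xi\in S$, take $u_0=\prod_jf_j(\xi)$. All factors lie in $(0,1]$, so (T5) holds. The model rule is admissible by Lemma 2.3(i), and Lemma 2.1(ii) gives $\iota(\xi)=K_\rho$.

To prove regularity, let $\gamma\in[0,1]^k$. The sets in (T5) differ from those in (T1)–(T4), since only they contain two switches of type $o$. If $\gamma$ is near a set $J$ from (T1)–(T4), let $x$ come from the $J$-state of the model rule with all $u_h=1$. Otherwise let $x=(0,2,1)$, which satisfies every inequality in (T5). In both cases the $\gamma$-state with this $x$ is admissible by Lemma 2.3(i). Now apply Lemma 2.1(i). ∎

**Lemma 3.2.** *There is an absolute constant $c$ such that, for $L=20(11B)^\nu B^{c+2}$, we have $\pi(\mathcal K(M,N))\subseteq S$.*

**Proof.** Let $K\in\mathcal K(M,N)$, and apply Lemmas 2.2 and 2.3(ii). Write $\rho_{i,1},\rho_{i,2},\rho_{i,3}$ for the components of $\rho_i$. Put $\hat u_h=\rho_{a_h,1}$, so that $|\hat u_h|\le10B$.

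From (T1),

$$\rho_{0,1}\approx0,\qquad \rho_{0,2}\approx0,\qquad \rho_{a_h,2}\approx0,$$

and $\rho_{i,1}\approx0$ for every switch $i$ other than the $a_h$. Then (T2) gives

$$\rho_{b_h,2}\approx-\hat u_h,\qquad \rho_{o_{jh},2}\approx\lambda_{jh}\hat u_h.$$

At the first set in (T3), we have $t_{c_h}=1+x_1\approx1$. So $\rho_{c_h,2}\approx\hat u_{h''}$. At the second set, we have $t_{c_h}\approx1+\hat u_{h'}$, and the test gives

$$\hat u_h\approx\hat u_{h'}\hat u_{h''}. \tag{3.2}$$

The states for $\{a_0\}$ and $\{a_0,i\}$ have approximately equal $x_1$. By (T4) they have approximately equal $x_3$, so $\rho_{i,3}\approx0$. Comparing $x_2$ at $\{b_0\}$ and $\{a_h,b_0\}$ shows in the same way that $\rho_{a_h,3}\approx0$.

Consequently $x_3^J\approx\rho_{0,3}$ for every set $J$. Since $\mu=\max_Jx_3^J$, it follows that $x_3^J\approx\mu$ for every $J$. Now (T5) gives

$$\lambda_{j0}+\sum_{h=1}^\nu\lambda_{jh}\hat u_h\ge\mu-B^c\delta, \tag{3.3}$$

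where $c$ is fixed large enough to serve in (3.2) as well.

Let $\xi=\pi(K)=(\hat u_1,\dots,\hat u_d)$, and put $\varepsilon_h=|\hat u_h-u_h(\xi)|$ for $h\ge1$. Then $\varepsilon_h=0$ for $h\le d$. For $h>d$, (3.2) gives $\varepsilon_h\le B^c\delta+10B\varepsilon_{h'}$. By induction, $\varepsilon_h\le(11B)^hB^c\delta$. Using (3.3) and $\delta=5B\mu/L$, we conclude that

$$f_j(\xi)\ge\mu-2(11B)^\nu B^c\delta=\mu\Big(1-\frac1{2B}\Big)>0.$$

By H 3.1, $\xi\in S$. ∎

All errors in this proof are proportional to the margin $\mu$. This is why one fixed $L$ represents $S$ exactly, including points arbitrarily close to its boundary.

**Theorem 3.1.** *Let $S\subseteq(0,1)^d$ be an open semialgebraic set, possibly empty. There are a regular pair $(M,N)$ with $n=3$ and a projection $\pi$ onto $d$ entries of $K$ such that*

$$\pi(\mathcal K(M,N))=S,$$

*and $\pi:\mathcal K(M,N)\to S$ has a continuous right inverse. If $S$ is given as in (3.1) by rational polynomials of degree at most two, then $(M,N)$ is rational and can be computed in polynomial time.*

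**Proof.** For sets (3.1), combine Lemmas 3.1 and 3.2. For rational quadratic data, the numbers of monomials, switches and tests, and the bit length of $L$, are polynomial in the input size.

In general, the finiteness theorem [3, Theorem 2.7.2] states that an open semialgebraic set is a finite union of sets defined by finitely many strict polynomial inequalities. So we may write

$$S=\bigcup_{i=1}^\ell\{\xi\in(0,1)^d:f_{ij}(\xi)>0\text{ for all }j\},$$

with $|f_{ij}|\le\frac12$ on the cube. Let $\tilde S$ be the set of $(\xi,\eta,\zeta)\in(0,1)^d\times(-1,1)^\ell\times(0,1)^\ell$ satisfying

$$\eta_i<f_{ij}(\xi)\ \text{ for all }i,j,\qquad \sum_i\zeta_i\eta_i>0.$$

After an affine rescaling of $\eta$, this set has the form (3.1). It projects into $S$, because some $\eta_i$ must be positive.

For $\xi\in S$, put $F_i=\min_jf_{ij}(\xi)$ and $F=\max_iF_i>0$, and define

$$\eta_i=F_i-\frac F2,\qquad \zeta_i=(\eta_i)_++\frac{F^2}{8\ell}.$$

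These values lie in the required intervals, and $\sum_i\zeta_i\eta_i\ge F^2/4-F^2/8>0$. They give a continuous section $S\to\tilde S$. Apply the first case to $\tilde S$ and compose the maps. ∎

In particular, $S$ is homeomorphic to a retract of $\mathcal K(M,N)$. So the homology of $S$ is a direct summand of the homology of $\mathcal K(M,N)$.

**Corollary 3.1.**

(i) *Deciding whether $\mathcal K(M,N)\ne\emptyset$ is $\exists\mathbb R$-hard for regular rational pairs with $n=3$.*

(ii) *There are regular rational pairs with $n=3$, of size polynomial in $d$, for which rational P-feedbacks exist and each has an entry with denominator greater than $2^{2^{d-1}}$.*

**Proof.** (i) Given signs $\chi_{ijl}\in\{\pm1\}$ for $i<j<l$, it is $\exists\mathbb R$-complete to decide whether there are points $P_i\in\mathbb R^2$ with

$$\chi_{ijl}\det(P_j-P_i,\,P_l-P_i)>0\quad\text{for all }i<j<l.$$

See [12, 13] and the exposition [11]. By translation and scaling, the points may be required to lie in $(0,1)^2$. Apply Theorem 3.1.

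(ii) For $d\ge2$, apply the theorem to the inequalities $\xi_1<\frac12$ and $\xi_{i+1}<\xi_i^2$. The set $\mathcal K(M,N)$ is open and nonempty, so it contains rational points. Each of its elements has an entry strictly between $0$ and $2^{-2^{d-1}}$. ∎

## 4. Hardness with Two Upper Level Variables

For Boolean problems a constant margin is enough, so the variable $x_3$ can be dropped.

**Theorem 4.1.** *Deciding whether $\mathcal K(M,N)\ne\emptyset$ is $\Sigma_2^p$-hard for regular pairs with $n=2$, even when the entries are integers bounded by a polynomial in $m$.*

**Proof.** The following problem is $\Sigma_2^p$-complete [14]. Given a Boolean formula $\psi(\alpha,\beta)$ that is a conjunction of $r\ge1$ clauses with three literals each, decide whether there is $\alpha^*\in\{0,1\}^d$ such that $\psi(\alpha^*,\beta)$ is false for every $\beta$. We may assume that $d\ge2$.

*The system.* Take $\omega=\tau$. For $1\le i\le d$, the core switches are $a_i$ and $b_i$, with input $\tau$, and $c_i$, with input $\tau+x_1$. Outside the core, take a switch $z_0$ and one switch $z_j$ for each variable $\beta_j$, all with input $\tau$.

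Represent $\alpha_i$ by $t_{b_i}$ and $\beta_j$ by $t_{z_j}$. Represent their negations by $\tau-t_{b_i}$ and $\tau-t_{z_j}$. Each clause is a disjunction of seven mutually exclusive conjunctions $T$ of three literals. For each of these $7r$ conjunctions, let $\ell_T$ be the sum of the three forms representing its literals. Add a switch $o_T$, outside the core, with input

$$\ell_T-4\tau+2t_{z_0}.$$

Put the switches $o_T$ and $c_i$ last, so that H 2.1 holds. At every state, $t_{o_T}\le1$. At a $J$-state, $t_{o_T}$ can be positive only if $T$ is true. So at a $J$-state, $\sum_Tt_{o_T}$ is at most the number of true clauses.

Use the constraints $\pm x_i-B\tau$ and $-x_1$, and the following tests.

| Set | Test |
|---|---|
| $\emptyset$ | $x_1=x_2=0$ |
| $\{a_i\}$, $\{b_i,c_i\}$ | $x_2=0$ |
| $\{b_i\}$, $\{c_i\}$ | $x_1=0$ |
| $\{a_i,b_i\}$ | $x_2=-x_1$ |
| $\{a_i,b_i,c_i\}$ | $x_2=x_1$ |

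Add one more constraint,

$$g_*=\sum_Tt_{o_T}-(r-1)\tau-D-8B\Delta_*,$$

where

$$D=\sum_it_{b_i}+x_1+2x_2,\qquad \Delta_*=\sum_i(\tau-t_{a_i})+\sum_it_{c_i}.$$

Since $7r\le B$, every state with $x\in\Omega$ satisfies $\Delta_*\ge0$ and

$$g_*\le3B-8B\Delta_*. \tag{4.1}$$

Let $(M,N)$ be given by Construction A.

*Regularity.* Suppose that $\gamma$ is near a set carrying a test. Take $x=0$, which satisfies all the test equations. The set omits some $a_i$, so $\Delta_*>\frac12$, and (4.1) gives $g_*\le0$.

If $\gamma$ is near no such set, take $x=(B,0)$. Then $D\ge B\ge7r$, so again $g_*\le0$. Lemmas 2.3(i) and 2.1(i) show that $(M,N)$ is regular.

*From $\alpha^*$ to a feedback.* Suppose that $\psi(\alpha^*,\beta)$ is false for every $\beta$. Define a causal rule by

$$\rho_{a_i}=(\alpha_i^*,0),\qquad \rho_{b_i}=(0,-\alpha_i^*),\qquad \rho_{c_i}=(0,\alpha_i^*),$$

with $\rho_0$ and all other columns zero. Its $J$-states have $x\in\Omega$. They satisfy the tests at $J\cap\mathcal I$, because $(\alpha_i^*)^2=\alpha_i^*$.

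It remains to check $g_*$. At a $J$-state, either $\Delta_*\ge1$ and (4.1) applies, or $J$ contains every $a_i$ and no $c_i$. In the second case, let $(\alpha,\beta)$ be the assignment represented by $J$. Then

$$D=\sum_i(\alpha_i+\alpha_i^*-2\alpha_i\alpha_i^*)$$

is the Hamming distance between $\alpha$ and $\alpha^*$. If $D\ge1$, then $g_*\le0$ because there are only $r$ clauses. If $D=0$, then at most $r-1$ clauses are true, and again $g_*\le0$. So the rule is admissible, and Lemma 2.1(ii) gives a P-feedback.

*From a feedback to $\alpha^*$.* Let $K\in\mathcal K(M,N)$, and apply Lemmas 2.2 and 2.3(ii). Here $\delta=5B/L$.

The test at $\emptyset$ gives $\rho_0\approx0$. It also applies to the state for $\{i\}$ whenever $i$ is outside the core. In that state $|t_i|\ge1$, so $\rho_i\approx0$.

Put $\hat u_i=\rho_{a_i,1}$. The tests at the core sets with one or two elements give

$$\rho_{a_i}\approx(\hat u_i,0),\qquad \rho_{b_i}\approx(0,-\hat u_i),\qquad \rho_{c_i}\approx(0,\hat u_i).$$

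At $\{a_i,b_i,c_i\}$ we have $t_{c_i}\approx1+\hat u_i$, so the last test gives $\hat u_i^2\approx\hat u_i$. One of $|\hat u_i|$ and $|1-\hat u_i|$ is at least $\frac12$. Hence $\hat u_i\approx\alpha_i^*$ for some $\alpha_i^*\in\{0,1\}$.

Suppose that $\psi(\alpha^*,\beta)$ is true for some $\beta$. Let $J$ consist of $z_0$, all $a_i$, the $b_i$ with $\alpha_i^*=1$, the $z_j$ with $\beta_j=1$, and the $r$ switches $o_T$ whose conjunctions are true. At this $J$-state,

$$\sum_Tt_{o_T}=r,\qquad \Delta_*=0,\qquad D\approx0.$$

Thus $g_*\approx1$, while $g_*\le\delta$ by (2.3). So $1\le B^c\delta$ for an absolute constant $c$. Choosing $L=20B^{c+2}$ makes this impossible, and then $\psi(\alpha^*,\beta)$ is false for every $\beta$.

With this $L$, the construction takes polynomial time, and the entries of $M$ and $N$ are integers bounded by a polynomial in $m$. ∎

Together with Proposition 2.2(iii), this locates the threshold. With one upper level variable, the absence of a P-feedback always has a short certificate. With two or more, neither its absence nor its presence has short certificates in general, even for regular pairs, unless the polynomial hierarchy collapses.
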